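\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}

\title{Differentially Private Bootstrap:\\ A Sharp Threshold for Honest Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

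\begin{abstract}
The differentially private (DP) bootstrap of \citet{wca} releases $B$ noisy bootstrap estimates from a sample of size $n$. At a fixed privacy level, its confidence interval (CI) has the Cram\'er--Rao width when $B\to\infty$ and $B=o(n^2)$, but coverage is proved only for a fixed smooth statistic of finitely supported data. We determine how far post-processing can improve this guarantee. For any fixed support size, a CI can cover the true parameter uniformly over all bounded-sensitivity plug-in statistics, and keep the Cram\'er--Rao width for smooth ones, if and only if $B=o(n^{3/2})$. Below the threshold, it suffices to check the skewness of the released estimates. At or above it, every rule whose width for a sample mean is within a constant factor of optimal has worst-case coverage tending to zero. The main tool is a characterization of affine functions: if $\psi$ is Lipschitz, $Z$ is a standard normal vector, and $\psi(x+Z)$ has zero third cumulant for a set of $x$ of positive measure, then $\psi$ is affine. Hence the bootstrap of a Lipschitz function of finitely many means is consistent exactly when its third cumulant tends to zero. We extend the positive result to Hilbert-valued means when $B=O(n)$. We also show that no choice of $B$ works once the support has $(3+\epsilon)\log n/\log\log n$ points.
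\end{abstract}

\section{Introduction}
Differential privacy \citep{dmns} limits what a published statistic reveals about any one person. The Gaussian mechanism achieves it knowing only the sensitivity of the statistic. The statistic may involve thresholds, constraints or nonsmooth losses, and the analyst may treat it as a black box.

One would like private inference to be equally undemanding. The DP bootstrap of \citet{wca} adds Gaussian noise to $B$ bootstrap estimates and builds CIs by post-processing. Its privacy analysis applies to every statistic of bounded sensitivity. Its coverage guarantee, however, needs a fixed, continuously differentiable statistic and a fixed distribution with finite support. Near a kink of the statistic the bootstrap is inconsistent, and an analyst who sees only the noisy estimates is not told whether a kink is near. \citet{wca} also leave the best choice of $B$ open. We show that these two issues are linked: $B$ decides whether the smoothness assumption can be removed.

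\paragraph{Our contributions}
Let $\mu$ be the Gaussian DP parameter and $N=n\mu^2$. When $B=o(N^{3/2})$, we give a CI whose asymptotic coverage holds uniformly over all Lipschitz functions of a fixed number of bounded means and over all data distributions. It needs no differentiability, limit law or unbiasedness. It spends no further privacy budget and has the optimal width for smooth statistics. It rests on a third-moment theorem, which says that every failure of the bootstrap in this class makes the bootstrap distribution skewed, with limiting probability one.

We then prove a matching lower bound. If $B$ is of order $N^{3/2}$ or more, no post-processing has both properties, even for binary data and even if the width may be inflated by any constant factor. Finally, we show that the support size cannot grow beyond order $\log n/\log\log n$. All results are asymptotic. The lower bounds concern post-processing of the DP bootstrap output, and do not apply to arbitrary private mechanisms.

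\paragraph{Related work}
\citet{bh} first proposed a private bootstrap, and \citet{wca} gave the analysis that we start from. \citet{cdk} privatized the bag of little bootstraps for asymptotically normal estimators. \citet{dg} studied a private $m$ out of $n$ bootstrap, assuming that its non-private version is consistent. \citet{ssvl} used private subsampling, assuming a limit law and a known rate. \citet{pslm} privatized a single resampling quantile under the classical conditions for resampling. The last three methods allow non-normal limits, but their coverage statements are pointwise, and subsampling is known not to be uniformly valid near such irregular points \citep{ag}. The HulC \citep{kbw} avoids limit laws but needs control of the median bias, which can be as large as possible in our class. We know of no earlier black-box resampling interval, private or not, that is uniformly valid over all Lipschitz statistics and efficient for smooth ones.

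\citet{dumbgen} and \citet{fs} showed that the bootstrap fails for directionally differentiable statistics with a nonlinear derivative. \citet{beran} characterized bootstrap success by local asymptotic equivariance and proposed diagnostics for it. Normality of the bootstrap distribution has been used as a diagnostic by \citet{acf} and \citet{as}. What we add is that one cumulant detects every failure in the Lipschitz class. Classical work on transformations that preserve normality, such as \citet{bk}, assumes that the whole distribution is normal. Our proofs borrow the rescaling idea of \citet{zalcman}, the moment-matching method of \citet{cl} and \citet{wy}, and the hidden-bump argument from black-box optimization \citep{ny}.

\paragraph{Organization}
Section~\ref{sec:back} describes the DP bootstrap and our criteria. Section~\ref{sec:skew} gives the third-moment theorem. Section~\ref{sec:upper} constructs the CI, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:concl} lists what remains open. Proofs are in the appendix.

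\section{Background on the DP bootstrap}\label{sec:back}
Let $\cX$ be a compact subset of a separable Hilbert space $H$. The dataset $D$ consists of $n$ independent draws from a distribution $F$ on $\cX$. We write $\bar X$ for their mean and $\eta=\E X$. A \emph{problem} is a pair $(F,T)$ with $T:H\to\R$. Its statistic and its parameter are
\[
g(D)=T(\bar X),\qquad \theta=T(\eta).
\]
Let $\cP(\cX,L)$ be the class of problems in which $T$ is $L$-Lipschitz.

For data with $d$ possible values, take $\cX=\{e_1,\dots,e_d\}\subset\R^d$, so that $\bar X$ is the vector of cell frequencies. Let $\cP_d\subset\cP(\cX,\sqrt d)$ be the class of problems with
\[
|T(u)-T(u')|\le\tfrac12\|u-u'\|_1 .
\]
These statistics have sensitivity at most $1/n$, meaning that replacing one record changes $g$ by at most $1/n$. Conversely, by Lipschitz extension, every permutation-invariant statistic on $\cX^n$ with this sensitivity has this form.

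\paragraph{The released estimates}
Let $D_1^*,\dots,D_B^*$ be independent resamples of size $n$, drawn from $D$ with replacement. For sensitivity $1/n$, the DP bootstrap releases
\[
Y_j=g(D_j^*)+\sigma_eZ_j,\qquad \sigma_e^2=\frac{(2-2/e)B}{n^2\mu^2},\qquad j=1,\dots,B,
\]
where the $Z_j$ are independent standard normal variables. \citet{wca} show that this release satisfies $\mu$-Gaussian DP \citep{drs} in the limit $B\to\infty$. We put
\[
N=n\mu^2,\qquad s^2=n\sigma_e^2=(2-2/e)B/N .
\]
Both $B$ and $\mu$ may depend on $n$. We assume throughout that $B\to\infty$ and $N\to\infty$. The constant $2-2/e$ plays no role below.

A \emph{rule} is a sequence of measurable, possibly randomized, maps from $(Y_1,\dots,Y_B)$ to intervals $I_n$. It may use $n$, $B$, $\sigma_e$ and the class of problems, but not $F$ or $T$. The standard and deconvolution intervals of \citet{wca} are rules. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha/2)$.

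\begin{definition}[Honesty; \citealp{li}]
A rule is \emph{honest} over a class $\cP$ if
\[
\liminf_{n\to\infty}\ \inf_{(F,T)\in\cP}\PP(\theta\in I_n)\ge1-\alpha .
\]
\end{definition}

\begin{definition}[Efficiency]
A problem is \emph{smooth} if $T(\eta+u)=T(\eta)+\langle\dot T,u\rangle+O(\|u\|^{1+\beta})$ as $u\to0$ for some $\dot T\in H$ and $\beta\in(0,1]$, and $v_T=\Var\langle\dot T,X\rangle>0$. A rule is \emph{efficient} if, for every fixed smooth problem in the class, its radius divided by $z\sqrt{v_T/n}$ tends to one in probability.
\end{definition}

For finite support, $z\sqrt{v_T/n}$ is the Cram\'er--Rao radius. \citet{wca} prove that, for fixed $\mu$, a fixed finitely supported $F$ and a fixed continuously differentiable $T$, their standard interval is asymptotically valid. With suitable tuning it attains this radius when $B=o(n^2)$.

\begin{example}
Take the regularized quantile regression of \citet{wca} with only an intercept, quantile level $1/2$, penalty $\theta^2$, and responses in $\{0,1\}$ with frequency $p$ of ones. The estimator is $\frac12(p-\frac12)_+$. It belongs to $\cP_2$ and is not differentiable at $p=1/2$.
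\end{example}

\section{Skewness analysis of bootstrap resampling}\label{sec:skew}
We first reduce the bootstrap to a Gaussian limit problem and then solve that problem. Proofs are in Appendix~\ref{app:skew}.

\subsection{Local limits of the bootstrap distribution}
Let $\bar X^*$ be the mean of a resample $D^*$, and put
\[
G_n=\sqrt n(\bar X-\eta),\qquad G_n^*=\sqrt n(\bar X^*-\bar X),\qquad
\psi_n(u)=\sqrt n\,\{T(\eta+u/\sqrt n)-T(\eta)\}.
\]
A noiseless bootstrap estimate, centered at the parameter and rescaled, is then
\[
V=\sqrt n\,\{g(D^*)-\theta\}=\psi_n(G_n+G_n^*).
\]
Let $m_n$, $v_n$ and $\kappa_n$ be the mean, variance and third cumulant of $V$ given $D$. For a function $\psi$ and a centered Gaussian vector $G$, let $Q(x)$ be the law of $\psi(x+G)$ at a fixed point $x$. Its first three cumulants are $m(x)$, $v(x)$ and $\kappa(x)$.

\begin{lemma}[Local limits]\label{lem:limit}
Every sequence of problems in $\cP(\cX,L)$, indexed by $n$, has a subsequence with the following properties. The functions $\psi_n$ converge pointwise to an $L$-Lipschitz $\psi$ with $\psi(0)=0$. On a suitable probability space, $G_n$ converges almost surely to a centered Gaussian $G$ with $2\E\|G\|^2\le\diam(\cX)^2$. Almost surely, the conditional law of $V$ converges to $Q(G)$, weakly and with all moments.
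\end{lemma}

If $\psi$ is linear on the support of $G$, the usual CI is valid. Otherwise it may fail badly. The analyst sees $Q(x)$ only at the single random point $x=G$, and has to tell the two cases apart from that one distribution.

\subsection{A third-moment theorem}
\begin{theorem}\label{thm:third}
Let $\psi:\R^k\to\R$ be Lipschitz and $Z\sim\cN(0,I_k)$. If the third cumulant of $\psi(x+Z)$ vanishes for all $x$ in a set of positive Lebesgue measure, then $\psi$ is affine.
\end{theorem}

The third cumulant has no fixed sign, so the theorem is not the equality case of an inequality. We instead continue the identity $\kappa=0$ to complex $x$. There it forces $\psi$ to be entire, and repeated use of it shows that $\psi$ has exponential type. A rescaling argument then extracts a pure frequency $e^{-i\xi\cdot x}$ that satisfies the same identity, which is possible only if $\xi=0$.

The theorem has a consequence that does not involve privacy. Call the bootstrap \emph{consistent} along a sequence of problems if the bounded-Lipschitz distance between the conditional law of $\sqrt n\{g(D^*)-g(D)\}$ and the law of $\sqrt n\{g(D)-\theta\}$ tends to zero in probability.

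\begin{corollary}\label{cor:consistent}
Let $H$ be finite-dimensional. Along any sequence of problems in $\cP(\cX,L)$, the bootstrap is consistent if and only if $\kappa_n\to0$ in probability.
\end{corollary}

In infinite dimension we have a weaker statement, which uses all the cumulants.

\begin{proposition}\label{prop:hilbert}
Let $G$ be a centered Gaussian vector in $H$ and let $\psi:H\to\R$ be Lipschitz. If, with positive probability, all cumulants of $Q(G)$ of order at least three vanish, then $\psi$ is affine on the support of $G$.
\end{proposition}

\section{Honest inference with the DP bootstrap}\label{sec:upper}
Gaussian noise does not change the third cumulant, so $\kappa_n$ can be estimated directly from the released estimates. Algorithm~\ref{alg} reports the usual interval when this estimate is small and widens the interval otherwise.

\begin{algorithm}[ht]
\caption{\texttt{DP\_bootstrap\_honest\_CI}}\label{alg}
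\begin{algorithmic}[1]
\STATE \textbf{Input} Released estimates $Y_1,\dots,Y_B$, noise level $s^2=n\sigma_e^2$, variance floor $v_0>0$, constant $\rho>0$.
\STATE Let $\bar Y=B^{-1}\sum_jY_j$, \ $U_j=\sqrt n(Y_j-\bar Y)$ \ and \ $\hat v=B^{-1}\sum_jU_j^2-s^2$.
\STATE Compute the diagnostic $R=|B^{-1}\sum_jU_j^3|$.
\STATE Set the threshold $t_n=\{(1+s^2)^3/B\}^{1/4}+1/\log n$.
\STATE \textbf{Return} $\bar Y\pm n^{-1/2}\big(z\sqrt{\max(\hat v,v_0)}+\rho\,\mathbf 1\{R>t_n\}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Honest and efficient CI]\label{thm:upper}
Let $\rho=L\diam(\cX)/\sqrt\alpha$. Assume one of the following.
\begin{enumerate}
\item $H$ is finite-dimensional and $B=o(N^{3/2})$.
\item $H$ is any separable Hilbert space, $B=O(N)$, and line 3 is replaced by
\[
R=\int_0^1\Big|B^{-1}\sum_je^{itU_j}-e^{-t^2(\hat v+s^2)/2}\Big|\,dt .
\]
\end{enumerate}
For every fixed $v_0>0$, Algorithm~\ref{alg} is honest over $\cP(\cX,L)$ and its radius is $O_p(n^{-1/2})$ uniformly over this class. For every fixed smooth problem with $v_T\ge v_0$, its radius is $(1+o_p(1))z\sqrt{v_T/n}$. Moreover, there is a sequence $v_0=v_{0,n}\to0$ for which it is both honest and efficient.
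\end{theorem}

The algorithm is post-processing, so it has the same privacy guarantee as the release. Both cases include the rule of thumb $B\asymp n\mu^2$ of \citet{wca}.

\begin{remark}
Preliminary tests usually destroy uniform coverage, because there are local alternatives that affect coverage but are detected with probability less than one \citep{lp}. Theorem~\ref{thm:third} rules these out. A nonlinearity that survives in the limit is detected with probability tending to one, and one that does not survive has no effect on the limiting coverage.
\end{remark}

\begin{remark}
The proof uses compactness, so it gives no rate for the coverage error and no explicit sequence $v_{0,n}$. Our notion of smoothness is also slightly stronger than continuous differentiability. It is used only to ensure that the diagnostic falls below $t_n$ for smooth problems.
\end{remark}

\section{Lower bounds}\label{sec:lower}
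\subsection{The number of bootstrap estimates}
For the first lower bound, binary data suffice. Code the two values as $\pm1$ and let $F$ be uniform. Every $\frac12$-Lipschitz function of $\bar X$ then gives a problem in $\cP_2$. The \emph{affine problems} are $g(D)=a+b\bar X$ with $a\in[0,1]$ and $b\in(0,\frac12]$. They have $\theta=a$ and $v_T=b^2$.

\begin{theorem}\label{thm:lower}
Assume $\liminf B/N^{3/2}>0$, and consider any rule.
\begin{enumerate}
\item Suppose there is a constant $K$ such that, for every affine problem, the radius is at most $Kb/\sqrt n$ with probability tending to one. Then
\[
\lim_{n\to\infty}\ \inf_{(F,T)\in\cP_2}\PP(\theta\in I_n)=0 .
\]
\item Suppose that, for every affine problem, the rule is asymptotically valid and has radius $(1+o_p(1))zb/\sqrt n$. Then there is a fixed statistic $g(D)=a+b|\bar X|$ for which $\liminf_n\PP(\theta\in I_n)<1-\alpha$.
\end{enumerate}
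\end{theorem}

The reason is that the $j$th cumulant of the bootstrap distribution can be estimated through the noise only when $B/s^{2j}\to\infty$. For $j=2$ this is the condition $B=o(N^2)$ of \citet{wca}. For $j=3$ it is $B=o(N^{3/2})$. Between the two, the release determines a mean and a variance, but cannot reveal with certainty that the statistic is nonlinear.

Applying Theorem~\ref{thm:lower} along a subsequence, and noting that $\cP_2$ embeds in $\cP_d$, we obtain the exact threshold.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $d\ge2$. A rule that is honest over $\cP_d$ and efficient exists if and only if $B=o\big((n\mu^2)^{3/2}\big)$.
\end{corollary}

\begin{remark}
Better privacy accounting cannot move the threshold. For the sample mean, compare the datasets $(1,0,\dots,0)$ and $(0,\dots,0)$. The Kullback--Leibler divergence from a law with mean $1/n$ to $\cN(0,\sigma_e^2)$ is at least $1/(2n^2\sigma_e^2)$. Under $\mu$-Gaussian DP the divergence of the whole release is at most $\mu^2/2$. So $\sigma_e^2\ge B/(n\mu)^2$ is necessary.
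\end{remark}

\subsection{The size of the support}
\citet{wca} regard finite support as a mild assumption, since measurements have finite precision. For honest inference, the number of support points matters a great deal.

\begin{theorem}\label{thm:support}
Assume $\log B=O(\log n)$, and let $d=d_n$ satisfy $d\log d\ge(2+\epsilon)\log B$ for some $\epsilon>0$. If a rule is honest over $\cP_{d_n}$, then there is a sequence $K_n\to\infty$ such that, for the affine problem $g(D)=\bar X/4$,
\[
\liminf_{n\to\infty}\PP\big(\operatorname{length}(I_n)\ge K_n/\sqrt n\big)\ge1-2\alpha .
\]
\end{theorem}

Without privacy one could try to escape this bound by increasing $B$. Under privacy, Theorem~\ref{thm:lower} prevents that. Fix $\mu$ and let $d\ge(3+\epsilon)\log n/\log\log n$. Along a subsequence, either $B\le n^{3/2}$ and Theorem~\ref{thm:support} applies, or $B>n^{3/2}$ and Theorem~\ref{thm:lower} applies. Thus no choice of $B\to\infty$ admits an honest and efficient rule.

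\section{Conclusion}\label{sec:concl}
The smoothness assumption in the coverage guarantee of the DP bootstrap can be removed at no cost in privacy or in first-order width, exactly when $B=o((n\mu^2)^{3/2})$. The restriction on the support cannot be removed for general bounded-sensitivity statistics, although it can be for Lipschitz functions of Hilbert-valued means.

Three questions remain. We do not know whether Theorem~\ref{thm:third} holds in infinite dimension; if it does, the second case of Theorem~\ref{thm:upper} extends to $B=o(N^{3/2})$. We do not know whether $\log n/\log\log n$ is the exact order of the largest admissible support. Finally, a quantitative form of Theorem~\ref{thm:third} is needed before Algorithm~\ref{alg} can be given finite-sample guarantees.

\appendix
\section{Proofs for Section~\ref{sec:skew}}\label{app:skew}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The $\psi_n$ are $L$-Lipschitz and vanish at zero, $H$ is separable, and $\cX$ is compact. So along a subsequence $\psi_n\to\psi$ pointwise, and the data distributions $F_n$ converge weakly to some $F$. Let $G$ be centered Gaussian with the covariance of $F$. Then $2\E\|G\|^2=\E\|X-X'\|^2\le\diam(\cX)^2$ for independent $X,X'\sim F$.

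Whenever distributions on $\cX$ converge weakly to $F$, the centered and normalized sums of $n$ draws from them converge in law to $G$. Indeed, the Lindeberg theorem applies to the projection $\Pi_k$ onto the first $k$ basis vectors. The remainder has second moment at most $\sup_{x\in\cX}\|x-\Pi_kx\|^2$, which tends to zero as $k\to\infty$ by compactness.

The empirical distributions $\hat F_n$ converge weakly to $F$ in probability. By the Skorokhod representation we may assume that $(\hat F_n,G_n)\to(F,G)$ almost surely. The previous paragraph, applied to $\hat F_n$, shows that the conditional law of $G_n^*$ converges to the law of $G$. Since $\psi_n(u_n)\to\psi(u)$ whenever $u_n\to u$, the conditional law of $V$ converges to $Q(G)$.

Write $\E^*$ for expectation given $D$. We have $\E^*\|G_n^*\|\le\diam(\cX)$, and McDiarmid's inequality gives $\|G_n^*\|$ sub-Gaussian tails. Hence
\begin{equation}\label{eq:moments}
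\E^*|V|^p\le C_p(1+\|G_n\|^p),
\end{equation}
where $C_p$ depends only on $p$, $L$ and $\diam(\cX)$. So all moments converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
For $w\in\C^k$ let $\phi(w)=(2\pi)^{-k/2}\exp(-\sum_iw_i^2/2)$. For $f$ of polynomial growth, put
\[
Pf(w)=\int_{\R^k}f(u)\phi(u-w)\,du .
\]
This function is entire and equals $\E f(w+Z)$ for real $w$. Let $m=P\psi$. The third cumulant is the entire function $P(\psi^3)-3mP(\psi^2)+2m^3$. It vanishes on a real set of positive measure, so
\begin{equation}\label{eq:identity}
P(\psi^3)-3m\,P(\psi^2)+2m^3=0\quad\text{on }\C^k .
\end{equation}
It follows that
\begin{equation}\label{eq:root}
|m|\le2\max\big\{|P(\psi^2)|^{1/2},\ |P(\psi^3)|^{1/3}\big\},
\end{equation}
since otherwise the first two terms of \eqref{eq:identity} would have total modulus at most $\frac78|m|^3$, with $m\neq0$.

\medskip\noindent\emph{Step 1: $\psi$ is entire.}
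Choose $A$ with $|\psi(x)|\le A(1+|x|)$, and let $c_k=\{\E(1+|Z|)^3\}^{1/3}$. For real $u,x,y$ we have $|\phi(u-x-iy)|=e^{|y|^2/2}\phi(u-x)$. So for $r=2,3$,
\[
|P(\psi^r)(x+iy)|^{1/r}\le c_kA(1+|x|)e^{|y|^2/4}.
\]
By \eqref{eq:root},
\begin{equation}\label{eq:first}
|m(x+iy)|\le2c_kA(1+|x|)e^{|y|^2/4}.
\end{equation}
Therefore $\tilde\psi(w)=\E m(w+iZ)$ is well defined and entire, with linear growth on $\R^k$. Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one, so the mean value property gives
\[
P\tilde\psi(x)=\E m(x+Z'+iZ)=m(x)=P\psi(x).
\]
Now $e^{|x|^2/2}Pf(x)$ is the Laplace transform of $f\phi$, so $P$ is injective. Hence $\tilde\psi=\psi$ on $\R^k$. From now on $\psi$ denotes this entire extension:
\begin{equation}\label{eq:inverse}
\psi(w)=\E m(w+iZ).
\end{equation}

\medskip\noindent\emph{Step 2: $\psi$ has exponential type.}
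Let $C_0=2^{1+k/2}c_k$. We claim that for every integer $j\ge1$,
\begin{equation}\label{eq:induct}
|\psi(x+iy)|\le AC_0^{\,j}(1+|x|)e^{|y|^2/(2j)} .
\end{equation}
We use the Gaussian integral
\begin{equation}\label{eq:gauss}
\E e^{|y+Z|^2/(2j+2)}=(1+1/j)^{k/2}e^{|y|^2/(2j)}\le2^{k/2}e^{|y|^2/(2j)} .
\end{equation}
The case $j=1$ follows from \eqref{eq:first}, \eqref{eq:inverse} and \eqref{eq:gauss}. In particular $\psi$ has linear growth wherever the imaginary part is bounded. We may therefore shift the contour by any $y'\in\R^k$:
\begin{equation}\label{eq:shift}
P(\psi^r)(w)=\int_{\R^k}\psi(u+iy')^r\phi(u+iy'-w)\,du .
\end{equation}
Assume \eqref{eq:induct} for $j$. Then \eqref{eq:shift} gives, for $r=2,3$,
\[
|P(\psi^r)(x+iy)|^{1/r}\le c_kAC_0^{\,j}(1+|x|)\exp\Big(\frac{|y-y'|^2}4+\frac{|y'|^2}{2j}\Big).
\]
At $y'=jy/(j+2)$ the exponent equals $|y|^2/(2j+4)$. By \eqref{eq:root}, $|m(x+iy)|$ is at most twice this bound. Applying \eqref{eq:inverse}, and \eqref{eq:gauss} with $j+1$, proves \eqref{eq:induct} for $j+1$.

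Taking $j=\lfloor|y|\rfloor+1$ gives constants $C$ and $\tau$ such that
\begin{equation}\label{eq:type}
|\psi(x+iy)|\le C(1+|x|)e^{\tau|y|}.
\end{equation}

\medskip\noindent\emph{Step 3: the type is zero.}
We may assume $\psi\not\equiv0$. For $\varepsilon\in(0,1)$ let
\[
\Lambda_\varepsilon=\max_{x,y\in\R^k}\Big\{\log|\psi(x+iy)|-\tfrac12\varepsilon^2|x|^2-\tfrac12\varepsilon|y|^2\Big\}.
\]
By \eqref{eq:type} the maximum is attained, say at $w_\varepsilon=x_\varepsilon+iy_\varepsilon$. Evaluating at a fixed point where $\psi\neq0$ shows that $\Lambda_\varepsilon$ is bounded below uniformly in $\varepsilon$. Since $\log(1+|x|)\le\log(1/\varepsilon)+\varepsilon|x|$, we get
\[
\tfrac12\varepsilon^2|x_\varepsilon|^2+\tfrac12\varepsilon|y_\varepsilon|^2\le O(1)+\log(1/\varepsilon)+\varepsilon|x_\varepsilon|+\tau|y_\varepsilon| .
\]
Thus $|x_\varepsilon|=O(\varepsilon^{-3/2})$ and $|y_\varepsilon|=O(\varepsilon^{-1})$ as $\varepsilon\to0$.

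Let $\xi$ be any limit point of $\varepsilon y_\varepsilon$, and put $f_\varepsilon(w)=\psi(w_\varepsilon+w)/\psi(w_\varepsilon)$. By maximality,
\begin{equation}\label{eq:normal}
|f_\varepsilon(x+iy)|\le\exp\big(\varepsilon^2x_\varepsilon\cdot x+\varepsilon y_\varepsilon\cdot y+\tfrac12\varepsilon^2|x|^2+\tfrac12\varepsilon|y|^2\big).
\end{equation}
Here $\varepsilon^2x_\varepsilon\to0$. By Montel's theorem, along a sequence with $\varepsilon y_\varepsilon\to\xi$, the $f_\varepsilon$ converge locally uniformly to an entire $f$ with $f(0)=1$ and $|f(x+iy)|\le e^{\xi\cdot y}$. Liouville's theorem, applied to $f(w)e^{i\xi\cdot w}$, gives $f(w)=e^{-i\xi\cdot w}$.

Taking $y'=\operatorname{Im}w$ in \eqref{eq:shift} shows that $P(\psi^r)(w)=\E\psi(w+Z)^r$ for complex $w$ and $r=1,2,3$. Evaluate \eqref{eq:identity} at $w_\varepsilon$ and divide by $\psi(w_\varepsilon)^3$:
\[
\E f_\varepsilon(Z)^3-3\,\E f_\varepsilon(Z)\,\E f_\varepsilon(Z)^2+2\{\E f_\varepsilon(Z)\}^3=0 .
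\]
For small $\varepsilon$, \eqref{eq:normal} gives $|f_\varepsilon(x)|\le e^{|x|+|x|^2/8}$ on $\R^k$, so dominated convergence applies. With $q=e^{-|\xi|^2}$ we have $\E f(Z)^r=q^{r^2/2}$. Hence
\[
0=q^{9/2}-3q^{5/2}+2q^{3/2}=q^{3/2}(1-q)^2(2+q).
\]
So $q=1$ and $\xi=0$. This proves $|y_\varepsilon|=o(1/\varepsilon)$, and then \eqref{eq:type} gives $\Lambda_\varepsilon=o(1/\varepsilon)$.

For every $w$ we have $\log|\psi(w)|\le\Lambda_\varepsilon+\varepsilon|w|^2/2$. Fix $\delta>0$ and take $\varepsilon=\delta/|w|$. Then $\limsup_{|w|\to\infty}|w|^{-1}\log|\psi(w)|\le\delta/2$. As $\delta$ is arbitrary, $\psi$ has exponential type zero.

\medskip\noindent\emph{Step 4: $\psi$ is affine.}
For $x,u\in\R^k$, the function $\zeta\mapsto\{\psi(x+\zeta u)-\psi(x)\}/\zeta$ is entire, has exponential type zero, and is bounded on the real axis. By the Phragm\'en--Lindel\"of theorem every such function is constant \citep[Chapter 6]{boas}. So $\psi$ is affine on every real line, and therefore affine.
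\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
It suffices to show that, along a subsequence as in Lemma~\ref{lem:limit}, each condition is equivalent to linearity of $\psi$ on the support of $G$. In suitable coordinates on that support, $G$ is standard normal.

Linearity clearly implies both conditions. If $\kappa_n\to0$ in probability, then $\kappa(G)=0$ almost surely, and Theorem~\ref{thm:third} gives linearity.

Suppose the bootstrap is consistent. Then $\psi(x+G)-\psi(x)$ has the law of $\psi(G)$ for almost every $x$. Taking means, $P\psi-\psi$ is constant. For fixed $u$, the function $f=\psi(\cdot+u)-\psi$ is then bounded and satisfies $f=Pf$. Hence $f(x)=\E f(x+\sqrt jZ)$ for every $j$, and letting $j\to\infty$ shows that $f$ is constant. So $\psi$ is additive and continuous, hence linear.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hilbert}]
Restrict $H$ to the support of $G$. Write $G=\sum_iZ_ih_i$, with orthogonal $h_i$ whose span is dense and independent standard normal $Z_i$. For a finitely supported real sequence $c$, put $u_c=\sum_ic_ih_i$. Then
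\begin{equation}\label{eq:cm}
\E f(x+u_c+G)=\E\big[f(x+G)\,e^{c\cdot Z-|c|^2/2}\big].
\end{equation}
So each cumulant of $Q(x+u_c)$ is real-analytic in any finitely many coordinates of $c$. Given $(Z_i)_{i>k}$, the event in the proposition therefore has conditional probability zero or one. This holds for every $k$, so by Kolmogorov's zero--one law the event has probability one. The cumulants are continuous in $x$. Hence $Q(x)$ is normal, possibly degenerate, for every $x$.

Fix $x$ and $c$, and write $Q(x+tu_c)=\cN(m_t,v_t)$ for $t\in\R$. By \eqref{eq:cm} these laws are mutually absolutely continuous. If one is degenerate, then $m_t$ is constant. Otherwise \eqref{eq:cm} and H\"older's inequality show that $t^2|c|^2/2+\log Q(x+tu_c)(J)$ is convex in $t$ for every open interval $J$. Shrinking $J$ to a point $y$, we find that
\[
t\mapsto\frac{t^2|c|^2}2-\frac12\log v_t-\frac{(y-m_t)^2}{2v_t}
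\]
is convex for every $y$. Divide by $y^2$ and let $y\to\infty$. Then $-1/v_t$ is convex and bounded above on $\R$, hence constant. The term in $y^2$ now does not depend on $t$. Drop it, divide by $|y|$ and let $y\to\pm\infty$. Both $m_t$ and $-m_t$ are convex, so $m_t$ is affine.

Thus $m$ is affine along a dense set of directions, and by continuity it is affine. It follows that $\E(\psi-m)(x+G)=0$ for all $x$. By \eqref{eq:cm}, $(\psi-m)(G)$ is orthogonal to every $e^{c\cdot Z}$. These span a dense subspace of $L^2$, so $\psi(G)=m(G)$ almost surely. By continuity $\psi=m$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Estimation through the noise.}
Let $\delta_n=\{(1+s^2)^3/B\}^{1/2}$. In both cases $\delta_n\to0$, and so $t_n\to0$. Put $W_j=\sqrt n(Y_j-\theta)=V_j+sZ_j$, and denote averages over $j$ by a bar. Given $D$, the quantities
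\[
\hat M_1=\overline W,\qquad\hat M_2=\overline{W^2}-s^2,\qquad\hat M_3=\overline{W^3}-3s^2\,\overline W
\]
are unbiased for the first three moments of $V$. By \eqref{eq:moments}, their conditional variances are at most $C(1+\|G_n\|^6)\delta_n^2$. Also $\E\|G_n\|^2\le\diam(\cX)^2$. We have $\hat v=\hat M_2-\hat M_1^2$ and $\overline{U^3}=\hat M_3-3\hat M_1\hat M_2+2\hat M_1^3$. So, uniformly over the class,
\begin{equation}\label{eq:est}
\overline W=m_n+O_p(\delta_n),\qquad\hat v=v_n+O_p(\delta_n),\qquad\overline{U^3}=\kappa_n+O_p(\delta_n).
\end{equation}
In particular the radius is $O_p(n^{-1/2})$. In the second case $s$ is bounded, and the empirical characteristic function has conditional variance at most $1/B$ at each $t$. Hence
\begin{equation}\label{eq:cf}
R=\int_0^1e^{-t^2s^2/2}\,\big|\E^*e^{it(V-m_n)}-e^{-t^2v_n/2}\big|\,dt+O_p(\delta_n).
\end{equation}

\medskip\noindent\emph{Honesty.}
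Fix $v_0$. It suffices to show that the coverage has lower limit at least $1-\alpha$ along every subsequence of the kind given by Lemma~\ref{lem:limit}. By \eqref{eq:est}, $(\overline W,\hat v)$ converges in law to $(m(G),v(G))$.

Suppose $\psi$ is linear on the support of $G$, and let $\bar v=\Var\psi(G)$. Then $m(G)=\psi(G)\sim\cN(0,\bar v)$ and $v(G)=\bar v$. The radius times $\sqrt n$ is at least $z\sqrt{\max(\bar v,v_0)}-o_p(1)$. This gives coverage at least $1-\alpha$ in the limit, also when $\bar v=0$.

Suppose $\psi$ is not linear on the support of $G$. In the first case, Theorem~\ref{thm:third} gives $\kappa(G)\ne0$ almost surely, and $R$ converges in law to $|\kappa(G)|$. In the second case, Proposition~\ref{prop:hilbert} shows that $Q(G)$ almost surely has a nonzero cumulant of order at least three. Its characteristic function then differs on $[0,1]$ from that of the normal law with the same mean and variance. Since $s$ is bounded, \eqref{eq:cf} shows that $R$ is bounded away from zero in probability. In both cases $\PP(R>t_n)\to1$. With $G'$ an independent copy of $G$,
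\[
\E m(G)^2\le L^2\,\E\|G+G'\|^2\le L^2\diam(\cX)^2=\alpha\rho^2 .
\]
So the lower limit of the coverage is at least $\PP(|m(G)|<\rho)\ge1-\alpha$.

\medskip\noindent\emph{Width.}
Fix a smooth problem. Since $T$ is Lipschitz, its remainder bound holds globally, and
\[
|V-\langle\dot T,G_n+G_n^*\rangle|\le Cn^{-\beta/2}\|G_n+G_n^*\|^{1+\beta}.
\]
Given $D$, the variable $\langle\dot T,G_n^*\rangle$ is a normalized sum of bounded independent terms. Its variance tends to $v_T$ in probability, and its third cumulant is $O(n^{-1/2})$. On $[0,1]$, its characteristic function is within $O(n^{-1/2})$ of the normal one with the same variance. By \eqref{eq:est} and \eqref{eq:cf}, $\hat v\to v_T$ in probability and $R=O_p(n^{-\beta/2}+\delta_n)=o_p(t_n)$. So the radius is $n^{-1/2}\{z\sqrt{\max(v_T,v_0)}+o_p(1)\}$.

Finally, choose $n_1<n_2<\cdots$ such that, with $v_0=1/j$, the worst-case coverage is at least $1-\alpha-1/j$ for all $n\ge n_j$. Put $v_{0,n}=1/j$ for $n_j\le n<n_{j+1}$. The resulting rule is honest and efficient.
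\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}
The assumption says that $B/s^6$ is bounded. In particular $s\to\infty$.

\begin{lemma}\label{lem:chi}
Let $X$ have mean zero, variance $S^2$ and third moment $\gamma$, and satisfy $\E e^{tX}\le e^{t^2/8}$ for all $t$. Let $Z$ be an independent standard normal variable. There is an absolute constant $C$ such that, for $s\ge C$,
\[
\chi^2\big(X+sZ\,\big\|\,\cN(0,S^2+s^2)\big)\le C(\gamma^2s^{-6}+s^{-8}).
\]
\end{lemma}

\begin{proof}
Let $\omega^2=S^2+s^2$ and $W=(X+sZ)/\omega$. Let $Z'$ be another independent standard normal variable. Then
\[
\E e^{tW-t^2/2}=\E e^{t(X+iSZ')/\omega}.
\]
So the Hermite polynomials satisfy $\E\,\mathrm{He}_j(W)=\omega^{-j}\E(X+iSZ')^j$. This is zero for $j=1,2$ and equals $\gamma/\omega^3$ for $j=3$. By the sub-Gaussian assumption, its modulus is at most $(C'/s)^j\sqrt{j!}$ for an absolute constant $C'$. For $s\ge2C'$, the Hermite series of the likelihood ratio therefore converges in $L^2$. Its sum is the likelihood ratio, by uniqueness of Laplace transforms. Parseval's identity gives $\chi^2=\sum_{j\ge3}\{\E\,\mathrm{He}_j(W)\}^2/j!$, and the bound follows.
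\end{proof}

Let $\psi:\R\to\R$ be nonconstant and $1$-Lipschitz, with $\psi(0)=0$. Draw $(a,b)$ uniformly from $[0,1]\times(0,\frac12]$, independently of $D$, and use the statistic
\[
g(D)=a+b\,\psi(\sqrt n\,\bar X)/\sqrt n .
\]
This problem lies in $\cP_2$ and has $\theta=a$. The choice $\psi=\mathrm{id}$ gives the affine problems.

In this subsection, $m_n$ and $v_n$ denote the conditional mean and variance of $\psi(\sqrt n\,\bar X^*)$, and $m(x)$ and $v(x)$ those of $\psi(x+Z)$. As in Lemma~\ref{lem:limit}, $(m_n,v_n)$ converges in law to $(m(Z),v(Z))$. Also $v>0$ everywhere, so we may ignore the event $v_n=0$. Put
\[
M=a+bm_n/\sqrt n,\qquad S=b\sqrt{v_n},\qquad\zeta_n=m_n/\sqrt{v_n}.
\]
Given $(a,b,D)$, the estimate $g(D^*)$ has mean $M$ and variance $S^2/n$. Moreover $\theta=M-S\zeta_n/\sqrt n$, and $\zeta_n$ depends only on $D$. Write the reported interval as $M+(S/\sqrt n)[c_n-r_n,c_n+r_n]$. Then
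\begin{equation}\label{eq:cover}
\theta\in I_n\iff|\zeta_n+c_n|\le r_n .
\end{equation}

Let $\PP_n^\psi$ be the law of $(D,M,S,Y_1,\dots,Y_B)$, together with any independent randomness of the rule. For $\lambda\in(0,1]$, define a reference law $\QQ_n^\lambda$ as follows. The dataset $D$ has its usual law. Independently of $D$, the pair $(M,S)$ is uniform on $[0,1]\times(0,\lambda/2]$. Given these, the $Y_j$ are independent $\cN(M,S^2/n+\sigma_e^2)$. Under $\QQ_n^\lambda$, the pair $(c_n,r_n)$ is independent of $D$. Also $\QQ_n^\lambda\le\QQ_n^1/\lambda$.

\begin{lemma}\label{lem:contig}
The total variation distance between $\PP_n^{\mathrm{id}}$ and $\QQ_n^1$ tends to zero. Moreover, there is a constant $K_0$, not depending on $\psi$ or $\lambda$, with the following property. If $v\le\lambda^2$ everywhere, then for all events $A_n$ and all $\delta>0$,
\[
\limsup_n\PP_n^\psi(A_n)\le\PP\big(v(Z)\le\delta^2\lambda^2\big)+\Big(\frac{K_0}\delta\limsup_n\QQ_n^\lambda(A_n)\Big)^{1/2}.
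\]
\end{lemma}

\begin{proof}
Condition on $(D,M,S)$, which determines $(a,b)$. By the bounded differences inequality, $X=\sqrt n\{g(D^*)-M\}$ satisfies the assumptions of Lemma~\ref{lem:chi}. So the conditional likelihood ratio of $(Y_1,\dots,Y_B)$ with respect to the reference law has second moment at most $(1+C''s^{-6})^B\le K_0$. By Cauchy--Schwarz, an event with conditional reference probability $p$ has conditional probability at most $\sqrt{K_0p}$.

Given $D$, the pair $(M,S)$ is uniform on a parallelogram, with density $2/\sqrt{v_n}$. It lies in $[0,1]\times(0,\lambda/2]$ with probability tending to one. On that rectangle, and when $v_n>\delta^2\lambda^2$, its density is at most $1/\delta$ times the reference density. Integrating the conditional bound and using Jensen's inequality proves the second claim.

For $\psi=\mathrm{id}$ we have $v_n\to1$ and $m_n/\sqrt n\to0$ in probability. So the law of $(D,M,S)$ approaches its reference law in total variation. Also $\gamma=O(n^{-1/2})$, so $B$ times the bound of Lemma~\ref{lem:chi} tends to zero. This proves the first claim.
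\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.}
Average the hypothesis over $(a,b)$. Since $S/b\to1$ in probability under $\PP_n^{\mathrm{id}}$, we get $\PP_n^{\mathrm{id}}(r_n\le K+1)\to1$. By Lemma~\ref{lem:contig} the same holds under $\QQ_n^1$, and hence under $\QQ_n^\lambda$ for each fixed $\lambda$.

Take $\psi(x)=\min(|x|,h)$ with $h\in(0,1)$. Since $h-\psi(x)=(h-|x|)_+$, we have $v(x)\le\E(h-|x+Z|)_+^2\le h^3$. So we may take $\lambda=h^{3/2}$. For each $x$, as $h\to0$,
\[
m(x)/h\to1,\qquad v(x)/h^3\to\tfrac23\phi(x).
\]
Let $\zeta=m(Z)/\sqrt{v(Z)}$. Then $\sqrt h\,\zeta$ converges to $\{\frac23\phi(Z)\}^{-1/2}$, which has no atoms. Therefore
\[
\pi(h):=\sup_{c\in\R}\PP(|\zeta+c|\le K+2)\to0\qquad\text{as }h\to0 .
\]
For fixed $h$, $\zeta_n$ converges in law to $\zeta$. Under $\QQ_n^\lambda$ it is independent of $(c_n,r_n)$. So the event \eqref{eq:cover} has $\QQ_n^\lambda$-probability at most $\pi(h)+o(1)$. The worst-case coverage is at most the average coverage, and Lemma~\ref{lem:contig} gives
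\[
\limsup_n\ \inf_{\cP_2}\PP(\theta\in I_n)\le\PP\big(v(Z)/h^3\le\delta^2\big)+\sqrt{K_0\pi(h)/\delta}.
\]
Let $h\to0$ and then $\delta\to0$. The right side tends to zero.

\medskip\noindent\emph{Part 2.}
Average the hypotheses over $(a,b)$ and pass to $\QQ_n^1$ by Lemma~\ref{lem:contig}. For $\psi=\mathrm{id}$, the variable $\zeta_n$ is asymptotically standard normal. So under $\QQ_n^1$ we have $r_n\to z$ in probability and
\[
\liminf_n\E\big[\Phi(c_n+r_n)-\Phi(c_n-r_n)\big]\ge1-\alpha .
\]
The function $\Phi(c+z)-\Phi(c-z)$ equals $1-\alpha$ at $c=0$ and is strictly decreasing in $|c|$. Hence $c_n\to0$ in $\QQ_n^1$-probability.

Now take $\psi(x)=|x|$, for which $g(D)=a+b|\bar X|$. Here $m(x)>|x|$ and $v(x)=1+x^2-m(x)^2<1$. Lemma~\ref{lem:contig}, with $\lambda=1$ and $\delta\to0$, shows that $(c_n,r_n)\to(0,z)$ in $\PP_n^\psi$-probability as well. By \eqref{eq:cover}, the average coverage has upper limit at most $\PP(m(Z)\le z\sqrt{v(Z)})$. The set $\{x:m(x)\le z\sqrt{v(x)}\}$ is a compact subset of $(-z,z)$, so this probability is less than $1-\alpha$. Fatou's lemma gives a fixed $(a,b)$ at which the coverage has lower limit less than $1-\alpha$.
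\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}
\begin{proof}
Smaller supports embed in larger ones. So we may assume that $d$ is even and $d\log d=(2+\epsilon+o(1))\log B$. Then $d\to\infty$ and $d=O(\log n)$. Let $F$ be uniform on the $d$ points, let $h=\log d$, and define
\[
T_0(u)=\frac14\Big(\sum_{i\le d/2}u_i-\sum_{i>d/2}u_i\Big),\qquad
T_1(u)=T_0(u)+\frac14\Big(\frac h{\sqrt n}-\|u-\eta\|_1\Big)_+ .
\]
Both problems lie in $\cP_d$. Their parameters are $0$ and $h/(4\sqrt n)$. Under $T_0$ the release has exactly the law of the binary affine problem $\bar X/4$. Using the same data, resamples and noise, the two releases agree unless some resample has a vector of cell counts within $\ell_1$ distance $h\sqrt n$ of $n\eta$.

With probability tending to one, every cell of $D$ contains at least $n/(2d)$ records. Condition on such a $D$. The cell counts of a resample are independent Poisson variables, with the counts of $D$ as means, conditioned to sum to $n$. A Poisson law with mean $\nu$ has atoms of mass at most $\nu^{-1/2}$, and $\PP(\mathrm{Poisson}(n)=n)\ge1/(e\sqrt n)$. So each count vector has probability at most $e\sqrt n\,(2d/n)^{d/2}$.

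A count vector is determined by its first $d-1$ entries. Place a unit cube around each such point in the ball. These cubes lie in an $\ell_1$ ball of radius $h\sqrt n+d\le2h\sqrt n$ in $\R^{d-1}$. Hence there are at most $(4h\sqrt n)^{d-1}/(d-1)!$ of them. One resample therefore falls in the ball with probability at most
\[
\frac{e\,(2d)^{d/2}(4h)^{d-1}}{(d-1)!}=\exp\Big\{-\big(\tfrac12+o(1)\big)d\log d\Big\}=o(1/B).
\]
By a union bound, the two releases are at total variation distance $o(1)$. Under $T_0$, an honest interval thus contains both $0$ and $h/(4\sqrt n)$ with probability at least $1-2\alpha-o(1)$. Take $K_n=h/4$.
\end{proof}

\end{document}
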